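# Low-Rank Matrix Recovery with Tilted Subgradient Methods: Linear Convergence Without the Outlier Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviations can recover a low-rank matrix when a fraction $p_s<1/2$ of the measurements carry arbitrary errors. Scaled subgradient methods remove the condition number of the matrix from the cost of minimizing this loss, leaving an iteration complexity of order $(1-2p_s)^{-2}\log\frac1\epsilon$. We ask whether the outliers need to affect the linear rate at all, and show that they do not. The sharpness that they destroy can be restored by adding a linear function, or *tilt*, to the loss, and the tilt can be learned from first-order information. For Gaussian and log-concave matrix sensing, the resulting method converges from any initialization in $O(\log\frac{1}{1-2p_s}+\log\frac1\epsilon)$ iterations, using $O(nr/(1-2p_s)^2)$ measurements. This iteration count is optimal among deterministic first-order methods under our geometric assumptions. For quadratic sampling we obtain $O((1-2p_s)^{-2}+\log\frac1\epsilon)$ iterations, independent of the rank.

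## 1 Introduction

Consider recovering a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank at most $r$ from linear measurements
$$y_i\approx \mathcal A_i(X_\star),\qquad 1\le i\le m,$$
of which a fraction $p_s$ are outliers. A standard robust loss is the least absolute deviations (LAD) loss $\|\mathcal A(X)-y\|_1$. Tong, Ma and Chi [TMC21] minimize it with a scaled subgradient method (`ScaledSM`). They prove local convergence in $O(\chi^2\log\frac1\epsilon)$ iterations, where $\chi$ is the ratio of the restricted Lipschitz and sharpness constants of the loss. The condition number $\kappa$ of $X_\star$ does not appear.

The outliers do appear, through the margin
$$\gamma:=\frac{1-2p_s}{1-p_s}\asymp 1-2p_s .$$
Two facts suggest that this dependence is intrinsic.

- The sharpness can be as small as $\gamma$. This happens when the outliers are exact measurements of a second low-rank matrix.
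- For general sharp Lipschitz convex functions in high dimension, $\chi^2\log\frac1\epsilon$ is the optimal first-order complexity [NN85, RdA20].

The LAD loss has more structure than its ratio $\chi$ records. We use that structure to answer the following question: *can the outlier fraction be removed from the convergence rate, as the condition number was?*

### 1.1 Main contributions

We run subgradient steps on the tilted loss
$$f_E(X):=f(X)+\langle E,X\rangle ,$$
and update the matrix $E$ only when progress stalls. We call this method `TiltedSM`.

- **Outliers have a one-time cost.** However small $\epsilon$ is, only a bounded number of the stages that halve the error have a cost depending on $\gamma$ (Theorem 1).
- **That cost is logarithmic.** If the expected inlier loss is curved like a Euclidean norm, the total complexity is $O(\log\frac1\gamma+\log\frac1\epsilon)$ (Theorem 2). We prove a matching lower bound for this class of losses (Theorem 3).
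- **One tilt suffices.** Under the same condition, the first nonzero tilt makes $\chi$ independent of $\gamma$. The rate of `ScaledSM` on the tilted loss is then free of both $\kappa$ and $p_s$ (Theorem 4).

Table 1 compares the resulting guarantees. Our constants are very large, so these results describe complexity and are not a tuned practical method.

| Algorithm | Matrix sensing | Quadratic sampling | Initialization |
|---|---|---|---|
| Subgradient method [CCD+21, LZSV20] | $\frac{\kappa}{\gamma^2}\log\frac1\epsilon$ | $\frac{r\kappa}{\gamma^2}\log\frac1\epsilon$ | local |
| `ScaledSM` [TMC21] | $\frac{1}{\gamma^2}\log\frac1\epsilon$ | $\frac{r}{\gamma^2}\log\frac1\epsilon$ | local |
| `TiltedSM` (this paper) | $\log\frac1\gamma+\log\frac1\epsilon$ | $\frac1{\gamma^2}+\log\frac1\epsilon$ | arbitrary |

*Table 1: Iterations sufficient to reduce the initial error bound by a factor $\epsilon$, up to absolute constants. The first two rows are as reported in [TMC21].*

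### 1.2 Related work

**Subgradient methods for robust recovery.** The local theory of [CCD+21, LZSV20, TMC21] has been extended to general composite problems [DJ22] and to overparameterized models [DJL25]. Restarted mirror descent converges globally on convex formulations [DW26]. In these results, the conditioning of the loss multiplies $\log\frac1\epsilon$.

**Faster methods under sharpness.** For structured problems, restarted smoothing and primal-dual methods make the dependence on the conditioning linear [GPS12, AHLL23], but it still multiplies $\log\frac1\epsilon$. The prox-linear method converges quadratically near the solution [CCD+21], but each of its steps solves a regularized LAD problem. We know of no earlier dimension-free first-order bound that is logarithmic in $1/\gamma$.

**Outlier models.** As in the matrix sensing guarantees of [CCD+21, TMC21], the locations of the outliers are independent of the design, while their values may depend on it arbitrarily. The statistical limits of such contamination are studied in [DGK+26]. Outlier values that are independent of the design are much more benign [MF23]. If the locations are also adversarial, LAD with a Gaussian design breaks down near $0.239$ [KP19].

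**Techniques we build on.** Sharp minima are known to be stable under small linear perturbations [Pol87]. Our count of tilt updates is a perceptron mistake bound [Nov62]. Working in a nuclear norm ball and truncating between stages follows [ANW12, JKT23]. Our extrapolation step is related to the ravine method [GT61], and has the form of Halpern's iteration [Hal67] with a negative anchor weight. The lower bound uses a resisting oracle [NY83].

### 1.3 Paper organization and notation

Section 2 describes the algorithm, Section 3 states the guarantees, and Section 4 discusses their limits. All proofs are in the appendix.

We write $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_{\mathsf{op}}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and set $n=\max\{n_1,n_2\}\ge2$. The letters $c,C$ denote positive absolute constants.

We work in a space $\mathbb H$ consisting of all $n_1\times n_2$ matrices, or of all symmetric $n\times n$ matrices. It carries an inner product $\langle\cdot,\cdot\rangle$ whose norm satisfies $\|\cdot\|\ge\|\cdot\|_{\mathsf F}$. Except in quadratic sampling, this is the Frobenius inner product. Subgradients and projections refer to this inner product, and $\mathcal P_r(X)$ is a nearest matrix to $X$ of rank at most $r$. Finally, $\Delta_X:=X-X_\star$.

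## 2 Problem Formulation and Algorithms

### 2.1 Problem formulation

We observe
$$y=\mathcal A(X_\star)+w+s,\qquad \mathcal A_i(X)=\tfrac1m\operatorname{tr}(A_i^\top X).$$
The noise satisfies $\|w\|_1\le\sigma_w$. The outlier vector $s$ is supported in a fixed set $\mathcal S$ of size $p_sm$, where $p_s<1/2$. The loss $f$ is a constant multiple of $\|\mathcal A(X)-y\|_1$.

An *oracle call* at $X$ returns $f(X)$ and a subgradient $S(X)$, chosen by a fixed rule. We measure iteration complexity by the number of oracle calls.

To see why a tilt helps, suppose that the design is Gaussian and the outliers are measurements of another matrix $X'$. Up to scaling, the expected loss is
$$\|X-X_\star\|+(1-\gamma)\|X-X'\|.$$
Its slope on the segment from $X_\star$ to $X'$ is only $\gamma$. The tilt $E=(1-\gamma)(X'-X_\star)/\|X'-X_\star\|$ cancels the gradient of the second term at $X_\star$. It keeps the minimizer and raises the sharpness to $1$. The task is to find such a tilt for arbitrary outliers, without knowing $X_\star$.

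### 2.2 Tilted subgradient method

The method uses a geometric constant $\beta\ge1$, defined in Section 3.1, and the parameters
$$\rho:=2^{-10}\beta^{-2},\qquad \alpha:=\rho/(16\beta).$$
Each stage starts from a matrix $\widehat X$ of rank at most $r$ and a bound $D\ge\|\widehat X-X_\star\|$. It works in the convex set
$$\mathcal K:=\{X:\ \|X-\widehat X\|\le D,\ \ \|X-\widehat X\|_*\le\sqrt{2r}\,D\},$$
which contains $X_\star$. Let $\Pi$ be the projection onto $\mathcal K$. A stage has three ingredients.

**Subgradient steps.** The routine $\mathrm{Avg}(E,T)$ starts at $X_0=\widehat X$, iterates
$$X_{t+1}=\Pi\big(X_t-\eta(S(X_t)+E)\big),\qquad \eta=\frac{D}{4\beta\sqrt T},$$
and returns the average of $X_0,\dots,X_{T-1}$.

**A distance test.** Fix a rank-one matrix $Z_0\in\mathbb H$ with $\|Z_0\|=1$, and define
$$\psi_X(t):=\frac{f(X+tZ_0)+f(X-tZ_0)-2f(X)}{t},\qquad \Gamma_D(X):=\psi_X(8\beta D)-\psi_X\Big(\frac D{8\beta}\Big).$$
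The inliers force $\psi_X$ to increase around $t=\|\Delta_X\|$. By convexity, the outliers cannot cancel this increase. A small value of $\Gamma_D(X)$ therefore certifies that $X$ is close to $X_\star$.

**A locator.** This is any routine that returns $Y\in\mathcal K$ with $\|Y-X_\star\|\le\alpha D$. The *basic locator* is $\mathrm{Avg}\big(0,\lceil(8\beta/(\alpha\gamma))^2\rceil\big)$. Section 2.3 gives a faster one.

> **Algorithm 1 (`TiltedSM`).** The input is a matrix $\widehat X$ of rank at most $r$ (for example $0$), a bound $D_0\ge\|\widehat X-X_\star\|$, and $\epsilon\in(0,1/2)$. Set $D=D_0$ and $E=0$. While $D>\epsilon D_0$:
>
> 1. Set $X=\mathrm{Avg}\big(E,\lceil(4\beta/\alpha)^2\rceil\big)$.
> 2. If $\Gamma_D(X)\le3/4$, set $Y=X$.
> 3. Otherwise obtain $Y$ from the locator. If $\|X-Y\|\ge\rho D$, update $E\leftarrow E+\frac{X-Y}{2\|X-Y\|}$.
> 4. Set $\widehat X\leftarrow\mathcal P_r(Y)$ and $D\leftarrow D/2$.
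>
> Return $\widehat X$.

### 2.3 A logarithmic locator

Set
$$\ell:=\frac{\alpha D}5,\quad b:=\frac{\ell}{12\beta},\quad \theta:=\Big(\frac b{128D}\Big)^2,\quad K:=\Big\lceil\frac4\theta\Big\rceil,\quad J:=K+\Big\lceil K\log\frac1\gamma\Big\rceil .$$
For $X\in\mathcal K$, define an untilted step and a measure of its progress:
$$X^+:=\Pi(X-bS(X)),\qquad e(X):=b\langle S(X),X-X^+\rangle+\gamma b^2 .$$
The next routine pushes the iterates away from an anchor $Y$. This amplifies their progress geometrically, until the displacement from $Y$ reveals a direction toward $X_\star$.

> **Algorithm 2 ($\mathrm{Probe}(Y)$).** Set $X_0=Y$. For $t=0,\dots,J-1$, let $d_t=\|X_t-Y\|$ and $\bar e_t=\max\{e(X_t),e(Y)\}$, and apply the first rule whose condition holds:
>
> 1. If $\bar e_t\le16\theta d_t^2$, return $\Pi\big(Y+\ell(X_t-Y)/d_t\big)$.
> 2. If $d_t\ge\ell$, return $X_t^+$.
> 3. If $t<K$ and $e(X_t)<e(Y)/2$, return $X_t$. We call this a *restart*.
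> 4. Otherwise set $X_{t+1}=\Pi\big(X_t^++\theta(X_t^+-Y)\big)$.
>
> If the loop finishes, return $Y$.

The *logarithmic locator* starts at $Y=\widehat X$ and repeats $Y\leftarrow\mathrm{Probe}(Y)$. It returns $Y$ once $\lceil D^2/(\theta\ell^2)\rceil$ calls have ended in something other than a restart.

**Remark 1 (Cost of an iteration).** In the Frobenius case, $\Pi$ and $\mathcal P_r$ each need one singular value decomposition and a computation on the singular values. For dense sensing matrices, the decomposition costs no more than an oracle call.

## 3 Theoretical Guarantees

### 3.1 Geometric assumptions

The first condition separates the contribution $g$ of the inliers from the contribution $h$ of the outliers.

**Definition 1 (Inlier dominance).** Let $N$ be a norm on $\mathbb H$, let $\gamma\in(0,1]$, and let $\nu,\sigma\ge0$. A function $f$ is *$(\gamma,\nu,\sigma)$-dominated* with respect to $N$ if $f=g+h$ for convex functions $g,h$ such that, for all $X,M\in\mathbb H$,
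$$|g(X)-N(\Delta_X)|\le\nu\|\Delta_X\|_*+\sigma, \tag{1}$$
$$h(X+M)-h(X)\le(1-\gamma)N(M)+\nu\|M\|_*. \tag{2}$$

The second condition concerns the slack in the triangle inequality,
$$\delta_N(A,B):=N(A)+N(B)-N(A+B).$$
We write $\delta$ for the same quantity with $\|\cdot\|$ in place of $N$.

**Definition 2 (Regular and round norms).** The norm $N$ is *$\beta$-regular* if $\|M\|\le N(M)\le\beta\|M\|$ for all $M$, and
$$\delta_N(M+Z,M-Z)\le\|Z\|/2\qquad\text{whenever }\|Z\|\le\|M\|/(2\beta).$$
It is *$\beta$-round* if $\delta\le\delta_N\le\beta\delta$.

A $\beta$-round norm is $\beta$-regular. The first requirement follows by taking $B=-A$. The second follows from
$$\delta(M+Z,M-Z)\le2\sqrt{\|M\|^2+\|Z\|^2}-2\|M\|\le\|Z\|^2/\|M\|. \tag{3}$$

### 3.2 Main results

In Theorems 1, 2 and 4 we assume that $f$ is $(\gamma,\nu,\sigma)$-dominated with respect to $N$, and that
$$\nu\sqrt r\le c_0\gamma,\qquad \sigma\le c_0\gamma\epsilon D_0,\qquad c_0:=10^{-8}\beta^{-5}. \tag{4}$$
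The notation $O_\beta$ hides a factor polynomial in $\beta$ and nothing else.

**Theorem 1 (Outliers have a one-time cost).** *Suppose that $N$ is $\beta$-regular. With any locator, `TiltedSM` returns a matrix $\widehat X$ of rank at most $r$ with $\|\widehat X-X_\star\|\le\epsilon D_0$. It calls the locator at most*
$$2\beta^2+20\beta\lceil\log_2(64\beta^2)\rceil$$
*times. The basic locator is valid, and with it the number of oracle calls is $O_\beta(\gamma^{-2}+\log\frac1\epsilon)$.*

The bound on locator calls depends on neither $\gamma$ nor $\epsilon$. Every other stage halves the error bound with $O_\beta(1)$ oracle calls. For round norms, the locator is also cheap.

**Theorem 2 (Logarithmic dependence on the margin).** *Suppose that $N$ is $\beta$-round. The logarithmic locator is valid, and with it `TiltedSM` uses*
$$O_\beta\Big(\log\frac1\gamma+\log\frac1\epsilon\Big)$$
*oracle calls.*

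Both terms are necessary, even when $n_2=r=\beta=1$ and $\nu=\sigma=0$.

**Theorem 3 (Lower bound).** *Let $\gamma\le1/2$, $\epsilon<1/2$, $T\ge1$ and $n\ge2T+2$. Consider the functions $f(x)=\|x-x_\star\|+h(x)$ on Euclidean $\mathbb R^n$, where $\|x_\star\|\le D_0$ and $h$ is convex and $(1-\gamma)$-Lipschitz. Suppose that a deterministic method with $T$ oracle calls finds $x_\star$ to within $\epsilon D_0$, for every such $f$ and every subgradient rule. Then*
$$T\ge\max\left\{\frac{\log(1/(2\epsilon))}{\log40},\ \frac{\log(1/(1000\gamma))}{2\log200}\right\}.$$

The learned tilt can also be passed to a factored method.

**Theorem 4 (One tilt restores sharpness).** *Suppose that $N$ is $\beta$-round and that `TiltedSM` updates its tilt at least once. Let $E$ be the first nonzero tilt. Whenever $\operatorname{rank}(X)\le r$ and $\operatorname{rank}(X_1-X_2)\le2r$,*
$$f_E(X)-f_E(X_\star)\ge\tfrac15\|X-X_\star\|-2\sigma,\qquad |f_E(X_1)-f_E(X_2)|\le3\beta\|X_1-X_2\|.$$

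For the Frobenius norm and $\sigma=0$, these are the restricted sharpness and Lipschitz conditions of [TMC21], with $\chi=15\beta$. Suppose that $X_\star$ has rank $r$. Theorem 1 of that paper shows that `ScaledSM`, started within $0.02\sigma_r(X_\star)/\chi$ in its factor metric, converges at rate $(1-0.16/\chi^2)^{1/2}$ per iteration. On $f_E$, both this radius and this rate are independent of $\gamma$.

### 3.3 A case study: robust low-rank matrix recovery

We consider two ensembles with i.i.d. matrices $A_i$.

- *Matrix sensing.* The vectorization of $A_i$ is centered, isotropic and log-concave, and $\|\cdot\|=\|\cdot\|_{\mathsf F}$. This includes i.i.d. standard Gaussian entries.
- *Quadratic sampling.* Here $A_i=a_ia_i^\top$ with $a_i\sim\mathcal N(0,I_n)$, and $\mathbb H$ is the space of symmetric matrices with
$$\|M\|^2:=\mathbb E(a_1^\top Ma_1)^2=2\|M\|_{\mathsf F}^2+(\operatorname{tr}M)^2 .$$

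Let $\bar N(M):=\mathbb E|\operatorname{tr}(A_1^\top M)|$.

**Proposition 1 (Geometry of the expected loss).** *In each case there are absolute constants $\mu_0>0$ and $\beta\ge1$ such that $N:=\bar N/\mu_0$ is $\beta$-round for matrix sensing and $\beta$-regular for quadratic sampling. For Gaussian matrix sensing one can take $\beta=1$.*

**Proposition 2 (Inlier dominance).** *Let $m\ge n$. With probability at least $1-2e^{-n}$, simultaneously for all $X_\star,w,s$ as in Section 2.1, the loss*
$$f(X)=\frac{\|\mathcal A(X)-y\|_1}{\mu_0(1-p_s)}$$
*is $(\gamma,\nu,\sigma)$-dominated with respect to $N$, with $\gamma=\frac{1-2p_s}{1-p_s}$, $\nu=C\sqrt{n/m}$ and $\sigma=2\sigma_w/\mu_0$.*

Substituting these parameters into (4) gives the recovery guarantee.

**Corollary 1.** *Let $m\ge Cnr/(1-2p_s)^2$. With probability at least $1-2e^{-n}$, the following holds for every $X_\star$ of rank at most $r$, all outlier values, and every target accuracy $\epsilon D_0\ge C\sigma_w/(1-2p_s)$. `TiltedSM` achieves $\|\widehat X-X_\star\|_{\mathsf F}\le\epsilon D_0$ with*

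- *$O\big(\log\frac1{1-2p_s}+\log\frac1\epsilon\big)$ oracle calls for matrix sensing;*
- *$O\big(\frac1{(1-2p_s)^2}+\log\frac1\epsilon\big)$ oracle calls for quadratic sampling.*

No spectral initialization is needed, and neither the sample size nor the rate involves $\kappa$. The noise floor has the same order as in [TMC21]. Taking $n_2=r=1$ covers ordinary LAD regression.

**Remark 2 (Implementation for quadratic sampling).** A symmetric Frobenius subgradient $G$ corresponds to $S=\frac12\big(G-\frac{\operatorname{tr}G}{n+2}I\big)$. Both $\Pi$ and $\mathcal P_r$ reduce to problems on eigenvalues, by the Hoffman–Wielandt inequality. For $\mathcal P_r$, one keeps the $k$ largest and $r-k$ smallest eigenvalues, refits them by least squares, and takes the best $k\in\{0,\dots,r\}$. The iterates are not factored, so an oracle call costs $O(mn^2)$, compared with $O(mnr)$ for `ScaledSM`.

## 4 Discussions

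Outliers can make the LAD loss nearly flat, yet they need to add only a one-time cost to its minimization. For matrix sensing, that cost is logarithmic in the distance to the breakdown point.

Several questions remain. Our constants are far too large for direct use, and we report no experiments. Theorem 3 concerns the class of Definition 1, and its hard instances need not be LAD losses. Table 1 compares upper bounds; we have not determined the exact worst-case rate of untilted `ScaledSM` on Gaussian data. Finally, the norm for quadratic sampling is not round, because it is linear on the positive semidefinite cone. We do not know whether its one-time cost can also be made logarithmic.

## References

[AHLL23] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.

[ANW12] A. Agarwal, S. Negahban, and M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

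[BL13] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[CCD+21] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding, and D. Drusvyatskiy. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found. Comput. Math.*, 2021.

[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[DGK+26] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[DJ22] D. Davis and T. Jiang. A linearly convergent Gauss-Newton subgradient method for ill-conditioned problems. Preprint, 2022.

[DJL25] M. Díaz, L. Jiang, and A. G. Labassi. Preconditioned subgradient method for composite optimization: overparameterization and fast convergence. arXiv:2509.11486, 2025.

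[DW26] L. Ding and A. L. Wang. Sharpness and conditioning of nonsmooth convex formulations in statistical signal recovery. *SIAM J. Optim.*, 2026.

[GPS12] A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Math. Program.*, 2012.

[GT61] I. Gelfand and M. Tsetlin. The principle of nonlocal search in automatic optimization systems. *Dokl. Akad. Nauk SSSR*, 1961.

[Hal67] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.

[JKT23] A. Juditsky, A. Kulunchakov, and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. *Inf. Inference*, 2023.

[KP19] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*, 2019.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

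[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[LZSV20] X. Li, Z. Zhu, A. M.-C. So, and R. Vidal. Nonconvex robust low-rank matrix recovery. *SIAM J. Optim.*, 2020.

[MF23] J. Ma and S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. *J. Mach. Learn. Res.*, 2023.

[NN85] A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.

[Nov62] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Pol87] B. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[RdA20] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 2020.

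[TMC21] T. Tong, C. Ma, and Y. Chi. Low-rank matrix recovery with scaled subgradient methods: fast and robust convergence without the condition number. *IEEE Trans. Signal Process.*, 2021. arXiv:2010.13364.

## A Technical Lemmas

In Appendices A–C, $N$ is $\beta$-regular and (4) holds. Fix a stage with $\|\widehat X-X_\star\|\le D$ and $D>\epsilon D_0$. The set $\mathcal K$ contains $X_\star$. Its diameter is at most $2D$ in $\|\cdot\|$ and at most $3\sqrt rD$ in $\|\cdot\|_*$.

Call $M$ *admissible* if $\|M\|_*\le8\beta\sqrt rD$, and set $\xi:=11\beta\nu\sqrt rD+\sigma$. For $X\in\mathcal K$ and admissible $M$, the error term in (1) at $X+M$ is at most $\xi$. So is the term $\nu\|M\|_*$ in (2). By (4),
$$\xi\le12\beta c_0\gamma D\le\frac{\gamma\alpha D}{240\beta}=\frac{\gamma b}4. \tag{5}$$
Applying (1) twice and (2) once gives, for such $X$ and $M$,
$$\langle S(X),M\rangle\le N(\Delta_X+M)-N(\Delta_X)+(1-\gamma)N(M)+3\xi\le2\beta\|M\|+3\xi. \tag{6}$$

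We also use the optimality condition for projections. If $X'=\Pi(X-\eta G)$ and $W\in\mathcal K$, then
$$2\eta\langle G,X'-W\rangle\le2\langle X-X',X'-W\rangle=\|X-W\|^2-\|X'-W\|^2-\|X-X'\|^2. \tag{7}$$

**Lemma 1 (The ideal tilt).** *There is a matrix $V$, independent of the stage, such that $|\langle V,M\rangle|\le(1-\gamma)N(M)$ for all $M$ and the following holds. Define $\phi_E(M):=N(M)-\langle V-E,M\rangle$. Then for all $E,X\in\mathbb H$,*
$$f_E(X)-f_E(X_\star)\ge\phi_E(\Delta_X)-2\nu\|\Delta_X\|_*-2\sigma. \tag{8}$$
*In particular, $\|V\|\le\beta$, and the last two terms total at most $2\xi$ in absolute value when $X\in\mathcal K$.*

*Proof.* Take $G\in\partial h(X_\star)$. By (2), $G$ is a subgradient at $0$ of $(1-\gamma)N+\nu\|\cdot\|_*$. The sum rule gives $G=-V+G'$, where $V$ is as stated and $|\langle G',M\rangle|\le\nu\|M\|_*$ for all $M$. Hence
$$h(X)-h(X_\star)\ge-\langle V,\Delta_X\rangle-\nu\|\Delta_X\|_*.$$
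By (1), $g(X)-g(X_\star)\ge N(\Delta_X)-\nu\|\Delta_X\|_*-2\sigma$. Adding these bounds and $\langle E,\Delta_X\rangle$ proves (8). ∎

**Lemma 2 (Subgradient steps).** *If $\|E\|\le2\beta$, then $X=\mathrm{Avg}(E,T)$ satisfies $\phi_E(\Delta_X)\le4\beta D/\sqrt T+5\xi$.*

*Proof.* Let $G_t=S(X_t)+E$ and $z_t=\|X_t-X_{t+1}\|$. By (6), $\langle G_t,X_t-X_{t+1}\rangle\le4\beta z_t+3\xi$. Combine this with (7) at $W=X_\star$, and use $8\beta\eta z_t-z_t^2\le16\beta^2\eta^2$. This gives
$$2\eta\langle G_t,\Delta_{X_t}\rangle\le\|\Delta_{X_t}\|^2-\|\Delta_{X_{t+1}}\|^2+16\beta^2\eta^2+6\eta\xi .$$
Summing over $t$ and using convexity,
$$f_E(X)-f_E(X_\star)\le\frac{D^2}{2\eta T}+8\beta^2\eta+3\xi=\frac{4\beta D}{\sqrt T}+3\xi.$$
Now apply (8). ∎

**Lemma 3 (The distance test).** *Let $X\in\mathcal K$.*

1. *If $\|\Delta_X\|\ge D/4$, then $\Gamma_D(X)>3/4$.*
2. *If $\|\Delta_X\|\le2\rho D$ and $\Gamma_D(X)>3/4$, then $\Gamma_D(X_\star)\ge1/4$.*
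3. *At most $20\beta\lceil\log_2(64\beta^2)\rceil$ of the scales $D_j=2^{-j}D_0$, $j\ge0$, satisfy $\Gamma_{D_j}(X_\star)\ge1/4$.*

*Proof.* Put $t_-=D/(8\beta)$ and $t_+=8\beta D$. The matrices $\pm t_\pm Z_0$ are admissible. For any convex function, the quotient defining $\psi_X(t)$ is nonnegative and nondecreasing in $t>0$.

For part 1, the contribution of $h$ to $\Gamma_D(X)$ is therefore nonnegative. Since $t_-\le\|\Delta_X\|/(2\beta)$, regularity gives
$$N(\Delta_X+t_-Z_0)+N(\Delta_X-t_-Z_0)-2N(\Delta_X)\le t_-/2.$$
The same expression at $t_+$ is at least $2t_+-4\beta D=3t_+/2$, by the triangle inequality. By (1) and (5), $\Gamma_D(X)\ge1-8\xi/t_->3/4$.

For part 2, (1) and (2) give
$$|f(X+tZ_0)-f(X_\star+tZ_0)|\le2\beta\|\Delta_X\|+3\xi\qquad(|t|\le t_+).$$
Therefore
$$|\Gamma_D(X)-\Gamma_D(X_\star)|\le\frac{8(2\beta\|\Delta_X\|+3\xi)}{t_-}\le256\beta^2\rho+\frac{192\beta\xi}D\le\frac12 .$$

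For part 3, letting $t\to\infty$ in (1) and (2) shows that $\psi_{X_\star}\le4\beta+4\nu\le5\beta$. The numbers $u_j=\psi_{X_\star}(8\beta D_j)$ are thus nonincreasing and lie in $[0,5\beta]$. With $k=\lceil\log_2(64\beta^2)\rceil$, we have $0\le\Gamma_{D_j}(X_\star)\le u_j-u_{j+k}$. Summing gives $\sum_j\Gamma_{D_j}(X_\star)\le5\beta k$, which proves the claim. ∎

## B Proof of Theorem 1

**The error bound.** If the test is passed, Lemma 3(1) gives $\|\Delta_Y\|\le D/4$. Otherwise the locator gives $\|\Delta_Y\|\le\alpha D\le D/4$. Since $X_\star$ has rank at most $r$,
$$\|\mathcal P_r(Y)-X_\star\|\le2\|\Delta_Y\|\le D/2.$$
So the bound $\|\widehat X-X_\star\|\le D$ holds at every stage and at termination.

**Locator calls that update the tilt.** We show by induction that each update decreases $\|V-E\|^2$ by at least $1/2$. We may therefore assume that $\|V-E\|\le\|V\|\le\beta$. Then $\|E\|\le2\beta$, and $\phi_E$ is $2\beta$-Lipschitz.

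Lemma 2 and (5) give $\phi_E(\Delta_X)\le2\alpha D$. Since $\|\Delta_Y\|\le\alpha D$,
$$\phi_E(X-Y)\le2\alpha D+2\beta\alpha D\le\rho D/4.$$
At an update, $\|X-Y\|\ge\rho D$. By homogeneity, $U=(X-Y)/\|X-Y\|$ satisfies
$$\phi_E(U)\le1/4. \tag{9}$$
As $N(U)\ge1$, it follows that $\langle V-E,U\rangle\ge3/4$. Hence
$$\|V-E-U/2\|^2\le\|V-E\|^2-\tfrac34+\tfrac14 .$$
This completes the induction and shows that there are at most $2\beta^2$ updates.

**The remaining locator calls.** If a call causes no update, then $\|\Delta_X\|\le\rho D+\alpha D\le2\rho D$, although the test failed. Parts 2 and 3 of Lemma 3 bound the number of such stages by $20\beta\lceil\log_2(64\beta^2)\rceil$.

**The basic locator.** Lemma 1 gives $\phi_0(M)\ge\gamma\|M\|$. By Lemma 2 and (5), the output $Y$ of the basic locator satisfies
$$\gamma\|\Delta_Y\|\le\alpha\gamma D/2+5\xi\le\alpha\gamma D.$$
It is therefore valid, and it costs $O_\beta(\gamma^{-2})$ oracle calls. Apart from the locator, each of the $\lceil\log_2(1/\epsilon)\rceil$ stages costs $O_\beta(1)$ calls. ∎

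## C Proof of Theorem 2

Throughout this section $N$ is $\beta$-round.

### C.1 Two consequences of roundness

The upper bound on $\delta_N$ shows that a step reduces the squared error by at least $e(X)$.

**Lemma 4 (Progress of one step).** *Let $X\in\mathcal K$ and $Z=X-X^+$. Then*
$$\|Z\|^2\le e(X),\qquad\|Z\|\le\ell/4,\qquad\gamma b^2\le e(X)\le8\beta^2b^2.$$
*If $\|\Delta_X\|\ge\ell$, then $\|\Delta_{X^+}\|^2\le\|\Delta_X\|^2-e(X)$.*

*Proof.* Write $S=S(X)$, $\Delta=\Delta_X$ and $R=\|\Delta\|$. By (7) with $W=X$, followed by (6) and (5),
$$\|Z\|^2\le b\langle S,Z\rangle\le2\beta b\|Z\|+b^2.$$
Thus $\|Z\|\le3\beta b=\ell/4$, and the first three claims follow.

Now let $R\ge\ell$. Apply the first inequality of (6) to the admissible matrix $M=Z-\Delta/2$:
$$\langle S,Z-\tfrac12\Delta\rangle\le\delta_N(\tfrac12\Delta+Z,\tfrac12\Delta-Z)-\gamma N(\tfrac12\Delta-Z)+3\xi\le\frac{2\beta\|Z\|^2}R-\frac{\gamma R}4+3\xi.$$
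The last step uses roundness, (3), and $\|Z\|\le R/4$. By (7) with $W=X_\star$,
$$\begin{aligned}
R^2-\|\Delta_{X^+}\|^2&\ge\|Z\|^2+2b\langle S,\Delta-Z\rangle\\
&\ge\Big(1-\frac{8\beta b}R\Big)\|Z\|^2+2b\langle S,Z\rangle+b(\gamma R-12\xi).
\end{aligned}$$
Since $R\ge12\beta b$, $\langle S,Z\rangle\ge0$ and $12\xi\le3\gamma b$, the right side is at least $e(X)$. ∎

The lower bound on $\delta_N$ shows that if little progress is made at two distant points, then their difference is correlated with the direction to $X_\star$.

**Lemma 5 (Alignment).** *Let $X,Y\in\mathcal K$ and $d=\|X-Y\|$. If $\max\{e(X),e(Y)\}\le16\theta d^2$, then $\big|\|\Delta_X\|-\|\Delta_Y\|\big|\ge d/2$.*

*Proof.* Put $\omega=4\sqrt\theta=b/(32D)\le1$ and $Z=X-X^+$. By (7) with $W=Y$,
$$b\langle S(X),X-Y\rangle\le b\langle S(X),Z\rangle+\langle Z,X-Y\rangle\le e(X)+\sqrt{e(X)}\,d\le2\omega d^2.$$
The same bound holds with $X$ and $Y$ exchanged. Using (1) and the convexity of $h$, and then the convexity of $f$, we obtain
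$$\delta(\Delta_X,\Delta_Y)\le\delta_N(\Delta_X,\Delta_Y)\le f(X)+f(Y)-2f\Big(\frac{X+Y}2\Big)+4\xi\le\frac{2\omega d^2}b+4\xi.$$
Moreover $4\xi\le\gamma b\le e(X)/b\le\omega d^2/b$. Consequently,
$$\begin{aligned}
d^2-(\|\Delta_X\|-\|\Delta_Y\|)^2&=(\|\Delta_X\|+\|\Delta_Y\|)^2-\|\Delta_X+\Delta_Y\|^2\\
&\le8D\,\delta(\Delta_X,\Delta_Y)\le\frac{24\omega D}b\,d^2=\frac34d^2,
\end{aligned}$$
which is the claim. ∎

### C.2 Analysis of one probe

**Lemma 6.** *Let $Y\in\mathcal K$ and $Y'=\mathrm{Probe}(Y)$. Then $\|Y'-Y\|\le2\ell$. If $\|\Delta_Y\|\ge3\ell$, then $\|\Delta_{Y'}\|\le\|\Delta_Y\|$. If in addition the call is not a restart, then*
$$\|\Delta_{Y'}\|^2\le\|\Delta_Y\|^2-4\theta\ell^2.$$

*Proof.* Rule 4 is used only when $d_t<\ell$, and then $d_{t+1}\le(1+\theta)(\ell+\ell/4)\le3\ell/2$. So every iterate lies within $3\ell/2$ of $Y$, and every possible output lies within $2\ell$ of $Y$.

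Assume now that $\|\Delta_Y\|\ge3\ell$. The last claim of Lemma 4 then applies to every iterate. Write
$$Q(X):=\|\Delta_Y\|^2-\|\Delta_X\|^2,\qquad Q_t:=Q(X_t),\qquad e_t:=e(X_t).$$

*Geometric growth of $Q_t$.* Suppose that rule 4 is used at time $t$, and let $W=X_t^+$. Expanding the square gives
$$Q\big(W+\theta(W-Y)\big)=(1+\theta)\big(Q(W)-\theta\|W-Y\|^2\big).$$
Projection onto $\mathcal K$ does not decrease $Q$. Since rule 1 did not apply and $\theta\le1/16$,
$$\|W-Y\|\le d_t+\sqrt{e_t}\le\frac{\sqrt{\bar e_t}}{2\sqrt\theta}.$$
Together with Lemma 4, this yields
$$Q_{t+1}\ge(1+\theta)\big(Q_t+e_t-\bar e_t/4\big). \tag{10}$$

If $t<K$, rule 3 did not apply, so $e_t\ge e_0/2$ and $e_t-\bar e_t/4\ge e_0/4$. Starting from $Q_0=0$, every iterate generated with $t\le K$ therefore has $Q_t\ge te_0/4$. In particular, $Q_K\ge e_0/\theta$ if $X_K$ is generated.

If $t\ge K$ and $Q_t\ge e_0/\theta$, then $e_t-\bar e_t/4\ge-e_0/4\ge-\theta Q_t/4$. So (10) gives $Q_{t+1}\ge(1+\theta/2)Q_t$. By induction this holds at every use of rule 4 with $t\ge K$. It follows that $Q_t\ge e_0/4$ for every generated iterate with $t\ge1$.

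If the loop finished, then $\log(1+\theta/2)\ge1/K$ and $e_0\ge\gamma b^2$ would give
$$Q_J\ge(1+\theta/2)^{J-K}\,\frac{\gamma b^2}\theta\ge\frac{b^2}\theta=128^2D^2.$$
This contradicts $Q_J\le4D^2$. So the call ends by rule 1, 2 or 3.

*Exit by rule 1.* Lemma 5 and $Q_t\ge0$ give $\|\Delta_Y\|-\|\Delta_{X_t}\|\ge d_t/2$. For $U=(Y-X_t)/d_t$, the Cauchy–Schwarz inequality gives
$$\langle\Delta_Y,U\rangle\ge\frac{\|\Delta_Y\|(\|\Delta_Y\|-\|\Delta_{X_t}\|)}{d_t}\ge\frac{3\ell}2.$$
Hence $Q(Y')\ge2\ell\langle\Delta_Y,U\rangle-\ell^2\ge2\ell^2\ge4\theta\ell^2$.

*Exit by rule 2.* Here $t\ge1$ and $\bar e_t>16\theta\ell^2$. Therefore $Q(Y')\ge e_0/4+e_t\ge\bar e_t/4\ge4\theta\ell^2$.

*Exit by rule 3.* Here $Q(Y')=Q_t\ge0$. ∎

### C.3 Completing the proof

The locator starts with squared error at most $D^2$. If every anchor were at distance at least $3\ell$ from $X_\star$, Lemma 6 would reduce the squared error by at least $4D^2$ in total, which is impossible. So some anchor lies within $3\ell$ of $X_\star$.

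All later anchors lie within $5\ell=\alpha D$. Indeed, an anchor at distance less than $3\ell$ moves by at most $2\ell$, and the distance of any other anchor does not increase. The locator is therefore valid.

A restart costs at most $K$ oracle calls and at least halves the value of $e$ at the anchor. By Lemma 4, at most $\log_2(8\beta^2/\gamma)$ restarts occur consecutively. Any other call to Probe costs at most $J$ oracle calls. The cost of the locator is thus at most
$$\Big\lceil\frac{D^2}{\theta\ell^2}\Big\rceil\Big(J+K\log_2\frac{8\beta^2}\gamma\Big)=O_\beta\Big(\log\frac2\gamma\Big).$$
Theorem 1 completes the proof. ∎

## D Proof of Theorem 3

By scaling we may take $D_0=2$. Let $\tau=1/40$.

**Lemma 7.** *If $\|B-I\|_{\mathsf{op}}\le\tau$, then both $\frac54\|By\|-\|y\|$ and $\frac54\|y\|-\|By\|$ are convex in $y$.*

*Proof.* The second derivative of the Euclidean norm at $y\ne0$ along $z$ is $\|y\wedge z\|^2/\|y\|^3$, where $\|y\wedge z\|$ is the area spanned by $y$ and $z$. The map $B$ changes lengths by a factor in $[1-\tau,1+\tau]$ and areas by a factor in $[(1-\tau)^2,(1+\tau)^2]$. Composing with $B$ therefore multiplies this derivative by a factor in
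$$\Big[\frac{(1-\tau)^4}{(1+\tau)^3},\frac{(1+\tau)^4}{(1-\tau)^3}\Big]\subset\Big[\frac45,\frac54\Big].$$
Both functions are convex on lines that avoid the origin, and hence everywhere by continuity. ∎

**The resisting oracle.** Each construction below uses orthonormal vectors $v_1,\dots,v_{T+1}$. Write $x_j=\langle x,v_j\rangle$. Each has the following property: for $t\le T$, if $x_j=0$ for all $j\ge t$, then the oracle's answer at $x$ depends only on $x,v_1,\dots,v_t$.

Treat the method's output as query number $T+1$. On receiving query $t$, choose $v_t$ orthogonal to the first $t$ queries and to $v_1,\dots,v_{t-1}$. This is possible because $n\ge2T+2$. By the stated property, each answer can be given at once and agrees with the final function. The output is orthogonal to $v_{T+1}$, so its error is at least $|\langle x_\star,v_{T+1}\rangle|$.

### D.1 Dependence on the accuracy

Let
$$B=I-\tau\sum_{j=1}^Tv_{j+1}v_j^\top,\qquad x_\star=\sum_{j=1}^{T+1}\tau^{j-1}v_j,\qquad f(x)=\tfrac54\|Bx-v_1\|.$$
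Then $\|x_\star\|\le2$ and $Bx_\star=v_1$. As a function of $y=x-x_\star$, the difference $h=\frac54\|By\|-\|y\|$ is convex by Lemma 7. It is positively homogeneous and at most $\|y\|/2$, so it is $\frac12$-Lipschitz. Thus $f$ belongs to the class.

The gradient of $f$ is $\frac54B^\top(Bx-v_1)/\|Bx-v_1\|$. Since $B$ is bidiagonal in the vectors $v_j$, the oracle has the required property. Hence $2\epsilon\ge\tau^T$, which is the first bound.

### D.2 Dependence on the margin

Suppose that $\gamma\le200^{-2T}/1000$. We construct an instance on which the error is at least $1>\epsilon D_0$. Set $v_0=0$, $x_0=0$, and
$$a_j=200^{\,j-T-1}\quad(1\le j\le T),\qquad v=\sum_{j=1}^Ta_jv_j,\qquad x_\star=v+v_{T+1}.$$
Then $\|v\|\le\tau$ and $\|x_\star\|\le2$. The first $T$ queries lie in the subspace $\mathcal W=\{x:x_T=x_{T+1}=0\}$.

**The answers.** For $x\in\mathcal W$, define
$$R=\sqrt{1+\|x\|^2},\qquad z=x/R,\qquad H(x)=\frac1{100}\sum_{j=1}^Ta_j(x_{j-1}-x_j)_+.$$
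Let $\mathcal I=\{1\le j\le T:x_{j-1}>x_j\}$. If this set is empty, then $x_0=\dots=x_T=0$, and we take $\mathcal I=\{1\}$ instead. In both cases
$$q:=\frac1{100}\sum_{j\in\mathcal I}a_j(v_{j-1}-v_j)$$
is a subgradient of $H$ at $x$, and $\langle q,x\rangle=H(x)$. The oracle returns the value $\varphi(x)=\frac54R+H(x)$ and the vector $S(x)=\frac54z+q$. These answers have the required property. It remains to show that they come from a function in the class.

**Convexity.** Let $u(x)=(x-x_\star)/\|x-x_\star\|$ and $B=I+vv_{T+1}^\top$. On $\mathcal W$ we have $R=\|x-v_{T+1}\|$ and $x-x_\star=B(x-v_{T+1})$. By Lemma 7, the function $h_0(x):=\varphi(x)-\|x-x_\star\|$ is convex on $\mathcal W$, and $S(x)-u(x)$ satisfies its subgradient inequality there. Define, for $x'\in\mathbb R^n$,
$$h(x'):=\sup_{x\in\mathcal W}\ \big\{h_0(x)+\langle S(x)-u(x),x'-x\rangle\big\}.$$
We show below that $\|S(x)-u(x)\|\le1-\gamma$ on $\mathcal W$. Then $h$ is finite, convex and $(1-\gamma)$-Lipschitz, and it equals $h_0$ on $\mathcal W$. So $f=\|\cdot-x_\star\|+h$ has value $\varphi(x)$ and subgradient $S(x)$ at every $x\in\mathcal W$.

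**The slope bound.** Put $\Lambda=\frac1{100}\sum_{j\in\mathcal I}a_j^2$. Then
$$\frac{200^{-2T}}{100}\le\Lambda\le1,\qquad\|q\|^2\le\frac\Lambda{25},\qquad-\langle q,x_\star\rangle\ge\frac\Lambda2.$$
Since $x_T=0$, summation by parts gives
$$\langle x,x_\star\rangle=\sum_{j=1}^T(x_{j-1}-x_j)\sum_{1\le i<j}a_i\le\frac{100}{199}H(x).$$
Thus $\frac54\langle z,x_\star\rangle\le H(x)=\langle q,x\rangle$, and so
$$\langle S,x-x_\star\rangle\ge\tfrac54R\|z\|^2+\Lambda/2.$$
Using $\|x-x_\star\|\le(1+\tau)R$ and Young's inequality, we obtain
$$2\langle S,u\rangle\ge2.4\|z\|^2+\frac{0.9\Lambda}R,\qquad\|S\|^2\le\frac{125}{64}\|z\|^2+5\|q\|^2\le2\|z\|^2+\frac\Lambda5.$$
Since $\Lambda\le1$, $R\ge1$ and $\|z\|^2+R^{-2}=1$,
$$1-\|S-u\|^2=2\langle S,u\rangle-\|S\|^2\ge0.4\Lambda(\|z\|^2+R^{-2})-\frac\Lambda5=\frac\Lambda5\ge2\gamma.$$
Hence $\|S-u\|\le1-\gamma$, as claimed.

The error on this instance is at least $\langle x_\star,v_{T+1}\rangle=1$. A successful method must therefore have $\gamma>200^{-2T}/1000$, which gives the second bound. ∎

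## E Proof of Theorem 4

The first nonzero tilt is $E=U/2$, where $\|U\|=1$ and $\phi_0(U)\le1/4$ by (9). The function $\phi_0$ is nonnegative and differs from $N$ by a linear function. For every $M$ with $\|M\|=1$, roundness therefore gives
$$\phi_0(M)+\phi_0(U)\ge\delta_N(M,U)\ge2-\|M+U\|\ge\frac{4-\|M+U\|^2}4=\frac{1-\langle M,U\rangle}2.$$
Thus $\phi_E(M)=\phi_0(M)+\frac12\langle U,M\rangle\ge\frac14$. If $\operatorname{rank}(X)\le r$, then $2\nu\|\Delta_X\|_*\le\|\Delta_X\|/20$ by (4). The first claim now follows from (8).

For the second claim, convexity together with (1) and (2) gives
$$f(X+M)-f(X)\le\lim_{t\to\infty}\frac{f(X+tM)-f(X)}t\le2N(M)+2\nu\|M\|_*.$$
For $M$ of rank at most $2r$, the increment of $f_E$ is thus at most $(2\beta+2\nu\sqrt{2r}+\frac12)\|M\|\le3\beta\|M\|$. ∎

## F Proof of Proposition 1

**Matrix sensing.** Marginals of isotropic log-concave laws are isotropic and log-concave. In two dimensions, their densities $\pi$ satisfy
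$$c\,\mathbf 1\{\|x\|\le c\}\le\pi(x)\le Ce^{-c\|x\|};$$
see [LV07] and [BL13, Lemma 2].

Given $M_1,M_2$, choose a plane containing them, identify it isometrically with $\mathbb R^2$, and let $\pi$ be the density of the projection of $A_1$ onto it. In polar coordinates,
$$\delta_{\bar N}(M_1,M_2)=\int_{\mathbb S^1}\big(|\omega\cdot M_1|+|\omega\cdot M_2|-|\omega\cdot(M_1+M_2)|\big)\Big(\int_0^\infty t^2\pi(t\omega)\,dt\Big)d\omega.$$
The first factor is nonnegative, and its integral over $\mathbb S^1$ is $4\delta(M_1,M_2)$. The second factor lies between two positive absolute constants. This proves roundness after rescaling. For Gaussian entries, $\bar N$ is a multiple of the Frobenius norm, so $\beta=1$.

**Quadratic sampling.** The Carbery–Wright inequality [CW01] states that a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies
$$\mathbb P\big(|P|\le t(\mathbb EP^2)^{1/2}\big)\le C\sqrt t.$$
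Together with Jensen's inequality, it gives $\mu_0\|M\|\le\bar N(M)\le\|M\|$ for an absolute constant $\mu_0$.

For nonzero $M,Z$, let $u=a_1^\top Ma_1$, $z=a_1^\top Za_1$ and $t=\|Z\|/\|M\|$. By the Chebyshev and Carbery–Wright inequalities,
$$\mathbb P(|z|>|u|)\le\mathbb P(|z|>\sqrt t\|M\|)+\mathbb P(|u|\le\sqrt t\|M\|)\le t+Ct^{1/4}.$$
The identity $|u+z|+|u-z|-2|u|=2(|z|-|u|)_+$ and the Cauchy–Schwarz inequality now give
$$\delta_N(M+Z,M-Z)\le\frac2{\mu_0}\|Z\|\,(t+Ct^{1/4})^{1/2}.$$
For a sufficiently large absolute constant $\beta\ge1/\mu_0$, this is at most $\|Z\|/2$ whenever $t\le1/(2\beta)$. ∎

## G Proof of Proposition 2

For a fixed set $\mathcal I\subseteq\{1,\dots,m\}$, let
$$\Xi_{\mathcal I}:=\sup_{\|M\|_*\le1}\Big|\sum_{i\in\mathcal I}\big(|\operatorname{tr}(A_i^\top M)|-\bar N(M)\big)\Big|.$$
Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [LT91, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give, for $\lambda>0$,
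$$\mathbb E\exp(\lambda\Xi_{\mathcal I})\le\mathbb E\exp\Big(4\lambda\Big\|\sum_{i\in\mathcal I}\varepsilon_iA_i\Big\|_{\mathsf{op}}\Big).$$

The spectral norm of a matrix $G$ is at most twice the maximum of $u^\top Gv$ over $\frac14$-nets of the two unit spheres. These nets can be chosen to give at most $9^{2n}$ pairs. In both ensembles, $u^\top A_iv$ is subexponential with an absolute constant: it is either isotropic log-concave or a product of two standard Gaussian variables. Hence, for $0<\lambda\le c$,
$$\mathbb E\exp(\lambda\Xi_{\mathcal I})\le9^{2n}\exp(Cm\lambda^2).$$
Taking $\lambda=c\sqrt{n/m}$ in Markov's inequality shows that $\Xi_{\mathcal I}\le C\sqrt{mn}$ with probability at least $1-e^{-n}$.

Apply this to $\mathcal S$ and $\mathcal S^c$. With probability at least $1-2e^{-n}$, all $M\in\mathbb H$ satisfy
$$\Big|\sum_{i\notin\mathcal S}|\mathcal A_i(M)|-(1-p_s)\bar N(M)\Big|\le C\sqrt{\tfrac nm}\|M\|_*,\qquad\sum_{i\in\mathcal S}|\mathcal A_i(M)|\le p_s\bar N(M)+C\sqrt{\tfrac nm}\|M\|_*.$$
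This event does not involve $X_\star$, $w$ or the outlier values.

Let $g$ and $h$ collect the terms of $f$ indexed by $\mathcal S^c$ and $\mathcal S$, respectively. Both are convex. Divide the two bounds by $\mu_0(1-p_s)\ge\mu_0/2$. The first bound and $\|w\|_1\le\sigma_w$ give (1). The second bound and the triangle inequality give (2), because $p_s/(1-p_s)=1-\gamma$. ∎
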